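# Quadratic growth in the state and convergence rates of smoothing methods for optimal control of the obstacle problem with almost every desired state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking-type control problem for the elliptic obstacle problem is considered in two and three dimensions. The Tikhonov parameter is positive, the control bounds are constant, and the obstacle satisfies $A\psi\in L^\infty$. It is shown that for almost every desired state in $L^2$, in the sense of prevalence, every local solution satisfies a quadratic growth condition with respect to the state. No second-order condition, strict complementarity, or regularity of the free boundary is assumed, and the state equation is not perturbed. At these desired states the locally optimal state is Fréchet differentiable with respect to the desired state. Moreover, every local solution is approximated by local solutions of the smoothed problems, with $L^2$-errors $O(c^{-1/2})$ in the state and $O(c^{-1/6})$ in the control. One example shows that quadratic growth in the control need not hold for almost every desired state. In a second example the rate $c^{-1/2}$ is attained with an analytic obstacle.

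**Mathematics Subject Classification.** 49K40, 49J40, 65K15, 90C33, 60G15.

**Keywords and phrases.** Obstacle problem, optimal control, smoothing, quadratic growth, prevalence, Gaussian width.

## 1. Introduction

This article is concerned with error estimates for the problem of minimizing

$$J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2 \tag{P}$$

subject to the variational inequality

$$y\in\mathcal K,\qquad \langle Ay,v-y\rangle\ge (u,v-y)\quad\forall v\in\mathcal K:=\{v\in H_0^1(\Omega):v\le\psi\} \tag{1.1}$$

and to $u\in U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and the assumptions on the data are listed at the end of this section. We write $Su$ for the solution of (1.1) and $F(u):=J(Su,u)$. Local solutions are understood with respect to the $L^2$-norm of the control.

### Smoothing scheme

For $c\ge1$, let $S_cu\in H_0^1(\Omega)$ solve

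$$Ay+\max\nolimits_c\big(\bar\lambda+c(y-\psi)\big)=u, \tag{1.2}$$

where $\max_c$ is a smooth approximation of the positive part. The smoothed problem reads

$$\min_{u\in U_{ad}}F_c(u):=J(S_cu,u). \tag{P$_c$}$$

Schiela and Wachsmuth [19, Thm. 4.5] proved that its solutions $(y_c,u_c)$ approach a local solution $(y^*,u^*)$ of (P) with the rate $c^{-1/2}$ in $(H^1\cap L^\infty)\times L^2$. They assumed that a convergent path of solutions exists, that it is strongly regular, and that for some $\kappa>0$

$$F(u)\ge F(u^*)+\kappa\|u-u^*\|^2\qquad\text{for all }u\in U_{ad}\text{ near }u^*. \tag{1.3}$$

Their evidence for the sharpness of the rate was numerical. A quadratic growth condition also underlies the finite element analysis of Meyer and Thoma [17].

### Growth conditions

Since $F$ is neither convex nor differentiable in general, (1.3) is hard to verify. Sufficient conditions for local or global optimality were given by Mignot [18], Kunisch and Wachsmuth [15], Ahmad Ali, Deckelnick and Hinze [1], and Christof and Wachsmuth [8]. They restrict either the sign of the data or the sign and size of the unknown multipliers. The counterexamples in [8] and the instability results of Christof and Hafemeyer [7] show that the difficulties are real.

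We ask what remains true for typical data if all such hypotheses are dropped. In finite dimensions, Alexandrov's theorem yields quadratic growth after almost every linear perturbation of the objective. That theorem has no direct extension to Hilbert spaces, see Borwein and Noll [4] and Bogachev and Goldys [3]. The available first-order theory [21] gives uniqueness of the optimal state for most $y_d$, but no rate. In fact, Proposition 6.1 exhibits an obstacle for which (1.3) fails at every local solution whenever $y_d$ is continuous and lies below the obstacle at one given point.

The answer becomes positive if growth is measured in the state. Growth of this type appears in the work of Casas [6] on bang-bang problems. Its relation to stability with respect to $y_d$ is studied by Domínguez Corella and Lê [10].

### Almost every desired state

Let $(\nu_k,e_k)$ be the Dirichlet eigenpairs of the principal part $L$ of $A$, with $(e_k)$ orthonormal in $L^2(\Omega)$. Let $\xi_k$ be independent standard normal variables, and set

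$$\zeta:=\sum_k\nu_k^{-4/5}\xi_ke_k. \tag{1.4}$$

This random function is almost surely bounded and continuous. Under the standing assumptions we construct a Borel set $\mathcal G\subset L^2(\Omega)$ with

$$\mathbb P(y_d^0+\sigma\zeta\in\mathcal G)=1\qquad\text{for every }y_d^0\in L^2(\Omega)\text{ and every }\sigma\in(0,1]. \tag{1.5}$$

Thus $\mathcal G$ contains almost every element of $L^2(\Omega)$ in the sense of prevalence [13]. For $y_d\in\mathcal G$ and every local solution of (P) we prove the following.

- The inequality $F(u)\ge F(u^*)+\kappa\|Su-y^*\|^2$ holds near $u^*$ with some $\kappa>0$ (Theorem 4.4).
- The locally optimal state is Fréchet differentiable at $y_d$, from $L^2(\Omega)$ to $L^2(\Omega)$, with a compact derivative (Theorem 4.5). This holds although $S$ need not be Gâteaux differentiable at $u^*$.
- For large $c$ there are local solutions of (P$_c$) with $\|y_c-y^*\|=O(c^{-1/2})$ and $\|u_c-u^*\|=O(c^{-1/6})$ (Theorem 5.1).

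For the global solution, Theorem 5.2 also bounds the distribution of the error constant.

Hence, for almost every desired state, the $L^2$-estimate for the state in [19] holds without any of its three hypotheses. We do not recover the exponent $1/2$ for the control or for stronger norms of the state, and we do not claim that $1/6$ is optimal. Proposition 6.2 proves that the rate of [19] is attained for one particular set of data.

The proof has two parts. First, quadratic growth is almost sure if the set of candidate states has finite Gaussian width in a suitable norm. This is a Gaussian form of the sliding-paraboloid argument of Alexandrov, Bakelman and Pucci. Related uses of the Gaussian width occur in Vitale [20] and Eldan [11].

Second, the width must be bounded. The regularity $Ly\in L^2(\Omega)$ does not suffice for this when $n\ge2$. We combine three estimates from [19]: the $L^1$-bound for the multiplier in the adjoint equation, the $L^\infty$-bound for $Ay$, and the Lipschitz continuity of $u\mapsto Ay$ with values in $L^1(\Omega)$. Together they show that the candidate states form a much smaller set than their regularity suggests.

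### Standing assumptions

- **(A.i)** $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and $n\in\{2,3\}$.
- **(A.ii)** $Ay=Ly+b\cdot\nabla y+a_0y$ with $Ly=-\operatorname{div}(a\nabla y)$. The matrix $a$ is bounded, measurable, symmetric and uniformly positive definite. The functions $b$, $\operatorname{div}b$ and $a_0\ge0$ are bounded, and $A$ is coercive on $H_0^1(\Omega)$.
- **(A.iii)** $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$, $A\psi\in L^\infty(\Omega)$, and $\psi\ge0$ on $\partial\Omega$.
- **(A.iv)** $\alpha>0$ and $u_a<u_b$ are real numbers.
- **(A.v)** $0\le\bar\lambda\in L^\infty(\Omega)$. The function $\max_c$ is convex and continuously differentiable. It satisfies $\max_c(x)\ge\max(0,x)$, with equality for $|x|\ge1/(2c)$. In particular, $0\le\max_c'\le1$.

### Notational convention

The letter $K$ stands for positive constants that may change from line to line. They may depend on the data in (A.i)–(A.v), but never on $c$ or on summation indices. Further dependencies are indicated.

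## 2. Estimates for the obstacle problem

For $u\in U_{ad}$ and $y=Su$, the multiplier $\lambda=u-Ay$ is a nonnegative element of $L^2(\Omega)$ that vanishes on $\{y<\psi\}$, see [14] and [19, Prop. 2.1].

We will use the following comparison principle. Let $v\in H^1(\Omega)$ with $Av\in L^2(\Omega)$, and let $\eta\ge0$ be a constant with $v\le\eta$ on $\partial\Omega$. Then

$$Av\le0\ \text{ a.e. on }\{v>\eta\}\quad\Longrightarrow\quad v\le\eta. \tag{2.1}$$

This follows by testing with $(v-\eta)_+$.

### 2.1. Regularization error and Lipschitz estimates

The first two lemmas are essentially contained in [19, Sect. 2]; see also [8, Thm. 2.3]. We include proofs because uniformity on $U_{ad}$ is needed.

**Lemma 2.1.** *For all $u\in U_{ad}$ and $c\ge1$,*

$$\|AS_cu\|_{L^\infty}+\|ASu\|_{L^\infty}+\|LSu\|\le K,\qquad \|S_cu-Su\|_{L^\infty}\le Kc^{-1}. \tag{2.2}$$

*Moreover, $LS_cu\rightharpoonup LSu$ in $L^2(\Omega)$ as $c\to\infty$.*

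*Proof.* Put $y_c=S_cu$, $\lambda_c=u-Ay_c$, and

$$k=\max(|u_a|,|u_b|)+\|A\psi\|_{L^\infty}+\|\bar\lambda\|_{L^\infty}+1.$$

We apply (2.1) three times with $\eta=k/c$.

On $\{y_c-\psi>\eta\}$ we have $\lambda_c\ge k\ge u-A\psi$. Hence $y_c\le\psi+\eta$, and therefore $0\le\lambda_c\le2k$.

On $\{y_c-y>\eta\}$ it follows that $y<\psi$, so $A(y_c-y)=-\lambda_c\le0$. On $\{y-y_c>\eta\}$ we have $\bar\lambda+c(y_c-\psi)\le-1$, so $A(y-y_c)=-\lambda\le0$. Thus $|y_c-y|\le\eta$.

Since $Ay_c$ is bounded in $L^\infty(\Omega)$, the functions $y_c$ are bounded in $H_0^1(\Omega)$ and $Ly_c$ is bounded in $L^2(\Omega)$. The remaining claims follow by weak compactness. ∎

The bounds satisfied by adjoint states suggest the definition

$$Q:=\big\{p\in H_0^1(\Omega):\ \langle Lp,p\rangle\le1,\ \ |\langle Lp,v\rangle|\le\|v\|_{L^\infty}\ \ \forall v\in H_0^1(\Omega)\cap L^\infty(\Omega)\big\}.$$

This set is convex, symmetric and compact in $L^2(\Omega)$. It contains a nonzero multiple of each $e_k$. Consequently

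$$|v|_*:=\max_{p\in Q}\,(p,v)$$

is a norm on $L^2(\Omega)$ with $|v|_*\le K\|v\|$, and it metrizes weak convergence on bounded sets.

**Lemma 2.2.** *Let $u_1,u_2\in U_{ad}$, and let $z=Su_1-Su_2$ or $z=S_cu_1-S_cu_2$. Then*

$$\|z\|\le K|u_1-u_2|_*, \tag{2.3}$$

$$\|Lz\|_{L^1}\le K\|u_1-u_2\|,\qquad \|Lz\|\le K\|u_1-u_2\|^{1/2}. \tag{2.4}$$

*Proof.* By Lemma 2.1 and weak lower semicontinuity, it suffices to treat $S_c$. Then $Az+dz=u_1-u_2$ with a function $0\le d\le c$.

Let $r\in L^2(\Omega)$, and let $w\in H_0^1(\Omega)$ solve $Aw+dw=r$ or $A^*w+dw=r$. Coercivity gives $\|w\|_{H^1}\le K\|r\|$. Hence $Lw+dw=\tilde r$ with $\|\tilde r\|\le K\|r\|$. Testing with $\max(-1,\min(1,w/\delta))$ and letting $\delta\to0$ yields $\|dw\|_{L^1}\le\|\tilde r\|_{L^1}$. Therefore

$$\|Lw\|_{L^1}\le K\|r\|,\qquad w\in K\|r\|\,Q. \tag{2.5}$$

For the adjoint equation we have $(z,r)=(w,u_1-u_2)$, which proves (2.3). The choice $w=z$ gives the first part of (2.4). The second part follows from

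$$\|Az\|^2\le\|Az\|_{L^\infty}\|Az\|_{L^1}\le K\|u_1-u_2\|,$$

because $\|(A-L)z\|\le K\|u_1-u_2\|$ and $U_{ad}$ is bounded. ∎

The next estimate will transfer information from states to controls.

**Lemma 2.3.** *For $u_1,u_2\in U_{ad}$,*

$$\Big\|S\Big(\frac{u_1+u_2}2\Big)-\frac{Su_1+Su_2}2\Big\|\le K\|Su_1-Su_2\|^{2/3}.$$

*Proof.* Let $u_3=(u_1+u_2)/2$, and let $y_i,\lambda_i$ be the state and multiplier of $u_i$. Put $D=y_3-(y_1+y_2)/2$ and $z=(y_1-y_2)/2$. Then

$$AD=\tfrac12(\lambda_1+\lambda_2)-\lambda_3.$$

Where $D>|z|$ we have $y_1,y_2<\psi$, so $AD\le0$. Where $-D>|z|$ we have $y_3<\psi$, so $A(-D)\le0$.

For $t>0$, let $v\in H_0^1(\Omega)$ solve $v+tAv=z$. Testing with $v$ gives $\|v\|_{H^1}\le Kt^{-1/2}\|z\|$. Since $tA(z-v)=tAz-(z-v)$, the principle (2.1) gives

$$|z-v|\le\eta:=t\|Az\|_{L^\infty}\le Kt.$$

Set $\phi_\pm=(\pm D-|v|-\eta)_+\in H_0^1(\Omega)$. On $\{\phi_\pm>0\}$ we have $\pm D>|z|$. Using $a_0\eta\ge0$, we find

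$$\langle A\phi_\pm,\phi_\pm\rangle=\langle A(\pm D-|v|-\eta),\phi_\pm\rangle\le-\langle A|v|,\phi_\pm\rangle.$$

Thus $\|\phi_\pm\|_{H^1}\le K\|v\|_{H^1}$, and $\|D\|\le K(t^{-1/2}\|z\|+t)$. Taking the infimum over $t$ finishes the proof. ∎

### 2.2. A compact set containing the optimal controls

For $M>0$ define

$$\mathcal U_M:=\{\operatorname{proj}_{[u_a,u_b]}(Mp/\alpha):p\in Q\}.$$

This is a compact subset of $U_{ad}$.

**Lemma 2.4.** *Let $G:U_{ad}\to\mathbb R$ be Lipschitz continuous with constant $M$ for the norm $|\cdot|_*$. Then $G+\frac\alpha2\|\cdot\|^2$ attains its minimum on $U_{ad}$, and every minimizer belongs to $\mathcal U_M$.*

*Proof.* A minimizer $\bar u$ exists because $G$ is weakly continuous. It also minimizes the convex function $M|u-\bar u|_*+\frac\alpha2\|u\|^2$ on $U_{ad}$. The subdifferential of $|\cdot|_*$ at zero is $Q=-Q$. So there is $p\in Q$ with $(\alpha\bar u-Mp,u-\bar u)\ge0$ for all $u\in U_{ad}$, which is the claim. ∎

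## 3. Gaussian width of the set of optimal states

We use two standard facts about centered Gaussian processes, see [16, Sect. 3.3].

- If $X_1,\dots,X_N$ have standard deviations at most $s$, then $\mathbb E\max_i|X_i|\le Ks\sqrt{\log(2N)}$.
- Let $N(\delta)$ be the least number of balls of radius $\delta$ needed to cover the index set, for the distance $(\mathbb E|X_s-X_t|^2)^{1/2}$. Then Sudakov's inequality states that $\delta\sqrt{\log N(\delta)}\le K\,\mathbb E\sup_tX_t$.

We also use the heat semigroup estimate

$$\|e^{-tL}\|_{L^q\to L^\infty}\le Kt^{-3/(2q)},\qquad 0<t\le1,\quad q\ge2, \tag{3.1}$$

with $K$ independent of $q$, see [9, Chap. 2]. This is where $n\le3$ enters. The case $q=2$ implies

$$\sum_{\nu_k\le2^j}e_k(x)^2\le K2^{3j/2},\qquad \#\{k:\nu_k\le2^j\}\le K2^{3j/2}. \tag{3.2}$$

Let $I_1=\{k:\nu_k\le2\}$ and $I_j=\{k:2^{j-1}<\nu_k\le2^j\}$ for $j\ge2$. For $0\le\theta\le1$ put

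$$\eta_j^\theta:=\sum_{k\in I_j}\nu_k^{-\theta}\xi_ke_k.$$

**Lemma 3.1.** *We have $\mathbb E\|\eta_j^\theta\|_{L^\infty}\le K\sqrt j\,2^{j(3/4-\theta)}$.*

*Proof.* With $t=2^{-j}$, write $\eta_j^\theta=e^{-tL}\tilde\eta$, where $\tilde\eta=\sum_{k\in I_j}e^{t\nu_k}\nu_k^{-\theta}\xi_ke_k$. By (3.2), $\tilde\eta(x)$ is Gaussian with standard deviation at most $K2^{j(3/4-\theta)}$. Hence $\mathbb E\|\tilde\eta\|_{L^q}\le K\sqrt q\,2^{j(3/4-\theta)}$. Now apply (3.1) with $q=2j$. ∎

In particular, $\zeta=\sum_j\eta_j^{4/5}$ converges uniformly with probability one. The eigenfunctions are continuous in $\Omega$, and hence so is $\zeta$.

**Lemma 3.2.** *For each integer $i\ge1$ there is a finite set $N_i\subset\mathcal U_M$ such that every point of $\mathcal U_M$ has $L^2$-distance at most $2^{-i}$ from $N_i$, and*

$$\log\#N_i\le K\,i\,2^{3i/2}.$$

*The constant depends on $M$.*

*Proof.* The projection onto $[u_a,u_b]$ is nonexpansive. It therefore suffices to prove this bound for a covering of $Q$ by balls whose radius $\delta$ is a fixed small multiple of $2^{-i}$. We cover the components with $\nu_k\le2^i$ and with $\nu_k>2^i$ separately.

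The low components lie in a ball of radius $K$ in a space of dimension at most $K2^{3i/2}$. The logarithm of their covering number is thus at most $Ki2^{3i/2}$.

The distance between the high components is the canonical distance of the Gaussian process

$$p\mapsto\sum_{\nu_k>2^i}\xi_k(p,e_k)=\sum_{j>i}\langle Lp,\eta_j^1\rangle.$$

By the definition of $Q$ and Lemma 3.1, its expected supremum over $Q$ is at most

$$\sum_{j>i}\mathbb E\|\eta_j^1\|_{L^\infty}\le K\sqrt i\,2^{-i/4}.$$

Sudakov's inequality bounds the logarithm of the covering number by $K\delta^{-2}i2^{-i/2}\le Ki2^{3i/2}$. ∎

For $y$ in the domain of $L$ in $L^2(\Omega)$, define the Gaussian variable

$$X(y):=\sum_k\nu_k^{5/6}(y,e_k)\,\xi_k.$$

**Proposition 3.3.** *There is a constant $K$, depending on $M$, such that every finite nonempty set $U\subset\mathcal U_M$ satisfies*

$$\mathbb E\max_{u\in U}X(Su)\le K,\qquad\max_{u\in U}\mathbb E\,X(Su)^2\le K.$$

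*Proof.* The second bound follows from $\|LSu\|\le K$. For the first, write

$$X(Su)=\sum_jZ_j(u),\qquad Z_j(u):=(LSu,\eta_j^{1/6}).$$

The two inequalities in (2.4) give two different bounds for the increments:

$$\big(\mathbb E|Z_j(u)-Z_j(u')|^2\big)^{1/2}\le K2^{-j/6}\|u-u'\|^{1/2}, \tag{3.3}$$

$$|Z_j(u)-Z_j(u')|\le K\|\eta_j^{1/6}\|_{L^\infty}\|u-u'\|. \tag{3.4}$$

We use (3.3) for large distances and (3.4) for small ones. Let $u_i$ be a point of $N_i$ nearest to $u$, put $m=\lceil3j/5\rceil$, and decompose

$$Z_j(u)=Z_j(u_1)+\sum_{i=2}^m\big(Z_j(u_i)-Z_j(u_{i-1})\big)+\big(Z_j(u)-Z_j(u_m)\big).$$

The expected maximum of the first term is at most $K2^{-j/6}$.

As $u$ varies, the $i$-th increment ranges over at most $\#N_i\cdot\#N_{i-1}$ Gaussian variables. By (3.3), their standard deviations are at most $K2^{-j/6-i/2}$. By Lemma 3.2, the expected maximum of the sum is therefore bounded by

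$$K2^{-j/6}\sum_{i=2}^m2^{-i/2}\sqrt i\,2^{3i/4}\le K\sqrt j\,2^{-j/6+m/4}\le K\sqrt j\,2^{-j/60}.$$

By (3.4) and Lemma 3.1, the last term contributes at most

$$K2^{-m}\sqrt j\,2^{j(3/4-1/6)}\le K\sqrt j\,2^{-j/60}.$$

These bounds are summable in $j$. ∎

## 4. Quadratic growth at solutions of (P)

We prove growth in a norm slightly stronger than that of $L^2(\Omega)$, since this is needed for differentiability. Put

$$B:=L^{1/30},\qquad\|y\|_B^2:=(By,y).$$

The exponents are related by $\frac45+\frac1{30}=\frac56$. We have $\|y\|\le K\|y\|_B$, and $\|BSu\|\le K$ on $U_{ad}$ by (2.2). With (2.3) it follows that

$$\big|\,\|Su_1-S\bar u\|_B^2-\|Su_2-S\bar u\|_B^2\,\big|\le K|u_1-u_2|_*\qquad\forall u_1,u_2,\bar u\in U_{ad}. \tag{4.1}$$

We begin with finitely many states.

**Lemma 4.1.** *Let $Y$ be a finite nonempty subset of the domain of $L$, let $\varphi:Y\to\mathbb R$, and let $t>0$. Denote by $E$ the set of those $x\in L^2(\Omega)$ for which some $\bar y\in Y$ satisfies*

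$$\varphi(y)-(x,y)\ge\varphi(\bar y)-(x,\bar y)+\tfrac t2\|y-\bar y\|_B^2\qquad\forall y\in Y. \tag{4.2}$$

*Then*

$$\mathbb P(\zeta\notin E)\le t\,\mathbb E\max_{y\in Y}X(y)+\tfrac{t^2}2\max_{y\in Y}\mathbb E\,X(y)^2.$$

*Proof.* Partition $L^2(\Omega)$ into Borel sets $C_{\bar y}$, $\bar y\in Y$, such that for $z\in C_{\bar y}$ the point $\bar y$ minimizes

$$y\mapsto\varphi(y)-\tfrac t2\|y\|_B^2-(z,y)$$

over $Y$. Expanding the square shows that (4.2) then holds with $x=z+tB\bar y$. So the translates $C_{\bar y}+tB\bar y$ lie in $E$. They are pairwise disjoint, because (4.2) determines $\bar y$ from $x$.

Translating $\zeta$ by $tB\bar y$ translates $\xi_k$ by $t\nu_k^{5/6}(\bar y,e_k)$, and this sequence is square summable. The Cameron–Martin formula [2, Sect. 2.4] gives

$$\mathbb P(\zeta\in C_{\bar y}+tB\bar y)=\mathbb E\Big[\mathbf 1_{C_{\bar y}}(\zeta)\exp\big(-tX(\bar y)-\tfrac{t^2}2\mathbb E\,X(\bar y)^2\big)\Big].$$

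The claim follows by using $e^{-s}\ge1-s$ and summing over $\bar y$. ∎

To treat all local solutions at once, we introduce the countable family $\Pi$ of penalties

$$\pi(u)=m\,(|u-v|_*-r)_+.$$

Here $m\ge0$ is an integer, $r>0$ is rational, and $v$ belongs to a fixed countable dense subset of $L^2(\Omega)$. These functions are convex and Lipschitz continuous for $|\cdot|_*$.

For $\pi\in\Pi$ and $\kappa>0$, let $\mathcal G(\pi,\kappa)$ be the set of those $y_d$ for which some $\bar u\in U_{ad}$ satisfies

$$(F+\pi)(u)\ge(F+\pi)(\bar u)+\tfrac\kappa2\|Su-S\bar u\|_B^2\qquad\forall u\in U_{ad}. \tag{4.3}$$

This set is closed, by weak compactness of $U_{ad}$, weak lower semicontinuity of the norm, (2.3) and (4.1).

**Proposition 4.2.** *Let $\pi\in\Pi$ and $R>0$. There is a constant $K$, depending on $\pi$ and $R$, with the following property. For all $y_d^0\in L^2(\Omega)$ and $0<\kappa\le\sigma\le1$, the desired state $y_d=y_d^0+\sigma\zeta$ satisfies*

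$$\mathbb P\big(\|y_d\|\le R,\ y_d\notin\mathcal G(\pi,\kappa)\big)\le K\kappa/\sigma.$$

*Proof.* By (2.3) and (4.1), the functions

$$G(u)=\tfrac12\|Su-y_d\|^2+\pi(u)-\tfrac\kappa2\|Su-S\bar u\|_B^2 \tag{4.4}$$

with $\|y_d\|\le R$, $\kappa\le1$ and $\bar u\in U_{ad}$ have a common Lipschitz constant $M$ for $|\cdot|_*$. Choose increasing finite sets $U_l$ whose union is dense in $\mathcal U_M$.

Let $F^0$ be the reduced objective for $y_d^0$. Up to a term independent of $u$, we have $F(u)=F^0(u)-\sigma(\zeta,Su)$. Apply Lemma 4.1 with

$$Y=S(U_l),\qquad t=\kappa/\sigma,\qquad\varphi(y)=\sigma^{-1}\min\{(F^0+\pi)(u):u\in U_l,\ Su=y\}.$$

By Proposition 3.3, with probability at least $1-K\kappa/\sigma$ there is $\bar u_l\in U_l$ for which the inequality in (4.3) holds on $U_l$. The event that this happens for infinitely many $l$ also has probability at least $1-K\kappa/\sigma$.

On this event, a subsequence of $(\bar u_l)$ converges to some $\bar u$ in the compact set $\mathcal U_M$. By continuity and density, the inequality in (4.3) holds for all $u\in\mathcal U_M$.

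Suppose in addition that $\|y_d\|\le R$. By Lemma 2.4 applied to (4.4), the function $F+\pi-\frac\kappa2\|S\,\cdot-S\bar u\|_B^2$ attains its minimum over $U_{ad}$ at a point of $\mathcal U_M$. Hence the inequality holds on all of $U_{ad}$. ∎

**Lemma 4.3.** *For every local solution $u^*$ of (P) there is $\pi\in\Pi$ that vanishes in an $L^2$-neighborhood of $u^*$ and for which $u^*$ minimizes $F+\pi$ over $U_{ad}$.*

*Proof.* There is a rational $r>0$ such that $F(u)\ge F(u^*)$ for all $u\in U_{ad}$ with $|u-u^*|_*\le4r$. Otherwise we could find $u_l\rightharpoonup u^*$ with $F(u_l)<F(u^*)$. Then $Su_l\to Su^*$, so $\limsup\|u_l\|\le\|u^*\|$. This gives $u_l\to u^*$ strongly and contradicts local optimality.

Choose $v$ in the countable dense set with $|v-u^*|_*\le r$, and an integer $m$ with $mr\ge F(u^*)$. The penalty $\pi(u)=m(|u-v|_*-2r)_+$ vanishes for $|u-u^*|_*\le r$. It is at least $F(u^*)$ for $|u-u^*|_*\ge4r$. Since $F\ge0$, the claim follows. ∎

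We can now define the set of good desired states. For $\pi\in\Pi$ consider the convex Lipschitz function

$$\Phi_\pi(x):=\max_{u\in U_{ad}}\Big[(x,Su)-\tfrac12\|Su\|^2-\tfrac\alpha2\|u\|^2-\pi(u)\Big],\qquad x\in L^2(\Omega).$$

The maximizers are the minimizers of $F+\pi$ for the desired state $x$. Let $H_N=\operatorname{span}\{e_1,\dots,e_N\}$. Denote by $\mathcal A(\pi,N)$ the set of those $x$ at which the restriction of $\Phi_\pi$ to $x+H_N$ has a second-order Taylor expansion.

This is a Borel set. Indeed, fix positive integers $i,m$ and a quadratic form $q$ on $H_N$ with rational coefficients. The points $x$ for which some linear form $l$ satisfies

$$|\Phi_\pi(x+h)-\Phi_\pi(x)-l(h)-q(h)|\le\|h\|^2/i\qquad\forall h\in H_N,\ \|h\|\le1/m,$$

form a closed set. Taking the union over $q,m$ and then the intersection over $i$ gives $\mathcal A(\pi,N)$.

By Alexandrov's theorem [12, Sect. 6.4], a convex function on $\mathbb R^N$ has a second-order expansion almost everywhere. Conditioning on $(\xi_k)_{k>N}$ shows that $y_d^0+\sigma\zeta\in\mathcal A(\pi,N)$ almost surely. We set

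$$\mathcal G:=\bigcap_{\pi\in\Pi}\Big(\bigcup_{m\ge1}\mathcal G(\pi,1/m)\Big)\ \cap\ \bigcap_{\pi\in\Pi}\bigcap_{N\ge1}\mathcal A(\pi,N).$$

**Theorem 4.4.** *Assume (A.i)–(A.iv). The Borel set $\mathcal G$ satisfies (1.5). If $y_d\in\mathcal G$, then (P) has exactly one global solution and at most countably many local solutions. For each local solution $(y^*,u^*)$ there are $\kappa_0,\rho>0$ such that*

$$F(u)-F(u^*)\ge\kappa_0\big(\|Su-y^*\|^2+\|u-u^*\|^6\big) \tag{4.5}$$

*for all $u\in V:=\{u\in U_{ad}:\|u-u^*\|\le\rho\}$. For the global solution one may take $V=U_{ad}$.*

*Proof.* In Proposition 4.2 let $\kappa\to0$ and then $R\to\infty$. Since $\Pi$ is countable, (1.5) follows.

Let $y_d\in\mathcal G$ and $\pi\in\Pi$, and take $\bar u$ and $\kappa$ as in (4.3). For $u\in U_{ad}$ put $\varepsilon=(F+\pi)(u)-(F+\pi)(\bar u)$. By Lemma 2.3 and the convexity of $\pi$ and of the tracking term,

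$$(F+\pi)(\bar u)\le(F+\pi)\Big(\frac{u+\bar u}2\Big)\le(F+\pi)(\bar u)+\frac\varepsilon2-\frac\alpha8\|u-\bar u\|^2+K\|Su-S\bar u\|^{2/3}.$$

Now $\|Su-S\bar u\|^2\le K\varepsilon$ by (4.3), and $\varepsilon$ is bounded on $U_{ad}$. Hence

$$\|Su-S\bar u\|^2+\|u-\bar u\|^6\le K\big((F+\pi)(u)-(F+\pi)(\bar u)\big)\qquad\forall u\in U_{ad}, \tag{4.6}$$

with $K$ depending on $y_d$ and $\pi$. In particular, $F+\pi$ has only one minimizer.

The choice $\pi=0$ gives the assertions on the global solution. For a local solution, take $\pi$ from Lemma 4.3. Then $u^*=\bar u$, which proves countability. Choosing $\rho$ so that $\pi=0$ on $V$ yields (4.5). ∎

The solutions for nearby desired states need not be unique. The following result holds for every choice of them.

**Theorem 4.5.** *Assume (A.i)–(A.iv) and $y_d\in\mathcal G$. Let $(y^*,u^*)$ be a local solution of (P), and let $V$ be the set constructed in Theorem 4.4. There is a compact, self-adjoint, nonnegative operator $T$ on $L^2(\Omega)$ such that*

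$$\|y_h-y^*-Th\|=o(\|h\|)\qquad\text{as }h\to0\text{ in }L^2(\Omega),$$

*uniformly over all states $y_h$ of minimizers over $V$ for the desired state $y_d+h$.*

*Proof.* Let $\pi$ be the penalty associated with $u^*$, and write $\Phi=\Phi_\pi$. A maximizer in the definition of $\Phi(y_d+h)$ minimizes $F+\pi$ up to an error $K\|h\|$. By (4.6) it lies in $V$ for small $h$, and $\pi$ vanishes there. So, for small $h$, every minimizer over $V$ is such a maximizer. Hence $y_h\in\partial\Phi(y_d+h)$.

For $t>0$ define the convex functions

$$\Delta_t(h):=t^{-2}\big(\Phi(y_d+th)-\Phi(y_d)-t(y^*,h)\big),$$

and put $|h|_-^2=(B^{-1}h,h)$. From (4.3) and Young's inequality we get

$$0\le\Delta_t(h)\le\tfrac1{2\kappa}|h|_-^2. \tag{4.7}$$

By convexity, this implies

$$|\Delta_t(h)-\Delta_t(h')|\le K(|h|_-+|h'|_-)\,|h-h'|_- \tag{4.8}$$

uniformly in $t$.

Since $y_d\in\mathcal A(\pi,N)$, the functions $\Delta_t$ converge to a quadratic form as $t\to0$, uniformly on bounded subsets of $H_N$. By (4.7), these forms are the restrictions of a single form $\frac12(Th,h)$ with $0\le T\le\kappa^{-1}B^{-1}$. In particular, $T$ is compact.

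The orthogonal projection $h_N$ of $h$ onto $H_N$ satisfies $|h-h_N|_-\le\nu_{N+1}^{-1/60}\|h\|$. Together with (4.8), this shows that

$$\omega(t):=\sup_{\|h\|\le2}\big|\Delta_t(h)-\tfrac12(Th,h)\big|\to0\qquad\text{as }t\to0.$$

Finally, let $t=\|h\|$ and $k=h/t$. Then $z=(y_h-y^*)/t$ belongs to $\partial\Delta_t(k)$. For $\|e\|=1$ and $0<s\le1$, the subgradient inequality at $k+se$ gives

$$(z-Tk,e)\le2\omega(t)/s+s\|T\|/2.$$

Take the supremum over $e$, and let first $t\to0$ and then $s\to0$. ∎

## 5. Convergence estimates for the smoothing scheme

**Theorem 5.1.** *Assume (A.i)–(A.v) and $y_d\in\mathcal G$. Let $(y^*,u^*)$ be a local solution of (P), with $V$ as in Theorem 4.4. For each $c\ge1$ the function $F_c$ attains its minimum over $V$. Every minimizer $u_c$, with $y_c=S_cu_c$, satisfies*

$$|J(y_c,u_c)-J(y^*,u^*)|\le Kc^{-1},\qquad\|y_c-y^*\|\le Kc^{-1/2},\qquad\|u_c-u^*\|\le Kc^{-1/6},$$

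*where $K$ depends on $y_d$ and $u^*$. For large $c$, $u_c$ is a local solution of* (P$_c$). *If $u^*$ is the global solution, the estimates hold for all global solutions of* (P$_c$).

*Proof.* Minimizers exist because $S_c$ is weakly continuous by (2.3). By (2.2) we have $|F_c-F|\le K/c$ on $U_{ad}$. This gives the first estimate, and also

$$F(u_c)\le F_c(u_c)+K/c\le F_c(u^*)+K/c\le F(u^*)+2K/c. \tag{5.1}$$

The other two estimates follow from (4.5) and $\|y_c-Su_c\|\le K/c$. For large $c$ we obtain $\|u_c-u^*\|<\rho$, so $u_c$ is a local solution. The last assertion is the case $V=U_{ad}$. ∎

**Theorem 5.2.** *Assume (A.i)–(A.v). For each $R>0$ there is a constant $K$ with the following property. Let $y_d^0\in L^2(\Omega)$, $\sigma,\delta\in(0,1]$, and $y_d=y_d^0+\sigma\zeta$. Outside an event of probability at most $K\delta$, the condition $\|y_d\|\le R$ implies that (P) has a unique global solution and that all global solutions of* (P$_c$) *satisfy*

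$$\|y_c-y^*\|\le K(\sigma\delta c)^{-1/2}\qquad\text{for all }c\ge1.$$

*Proof.* Apply Proposition 4.2 with $\pi=0$ and $\kappa=\sigma\delta$. Uniqueness follows from (4.6), whose proof used only (4.3). The constant in (5.1) is uniform for $\|y_d\|\le R$. Combining (5.1) with (4.3) and (2.2) gives the estimate. ∎

**Remark 5.3.** The set $\mathcal G$ does not depend on the smoothing. Let $\tilde S$ be any approximation with $\|\tilde Su-Su\|\le\varepsilon\le1$ on $U_{ad}$. The proof of Theorem 5.1 shows that every $\varepsilon$-minimizer of $J(\tilde Su,u)$ over $V$ has state error $O(\varepsilon^{1/2})$ and control error $O(\varepsilon^{1/6})$.

## 6. Examples

In both examples $A=-\Delta$, $\alpha=1$, $u_a=-1$ and $u_b=1$.

### 6.1. Failure of quadratic growth in the control

**Proposition 6.1.** *Let $x_0\in\Omega$. There is an obstacle satisfying (A.iii) with the following property. If $y_d\in L^2(\Omega)$ is continuous at $x_0$ and $y_d(x_0)<\psi(x_0)$, then no local solution of (P) satisfies (1.3).*

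If $y_d^0$ is a constant below $\psi(x_0)$, this applies to $y_d^0+\sigma\zeta$ with probability at least $1/2$. Thus (1.3) cannot replace (4.5) in Theorem 4.4, and Theorem 5.1 covers problems to which [19, Thm. 4.5] does not apply.

*Proof.* *Construction.* Choose disjoint balls $B(x_k,2r_k)\subset\Omega$ with $x_k\to x_0$ and $r_k\to0$. Choose $t_k\in(0,r_k^{-2}]$ such that every positive number is an accumulation point of $(t_k)$. Fix $0\le\bar W\in C_c^\infty(B(0,2))$ with $-\Delta\bar W\ge1$ on $B(0,1)$.

Let $f=t_kr_k^2$ on $B(x_k,r_k)$, and $f=f_0:=1+\|\Delta\bar W\|_{L^\infty}$ elsewhere. Define $\psi\in H_0^1(\Omega)$ by $\Delta\psi=f$.

For $u\in U_{ad}$, the function $w=\psi-Su$ minimizes $\frac12\|\nabla w\|^2+(f+u,w)$ over $0\le w\in H_0^1(\Omega)$. The function $\bar w=\sum_kr_k^2\bar W((\cdot-x_k)/r_k)$ satisfies $-\Delta\bar w+f+u\ge0$. By comparison, $0\le w\le\bar w$. The state equation therefore decouples over the balls $B(x_k,2r_k)$.

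Rescale the $k$-th ball to $B(0,2)$, and write $u=r_k^2v$ and $w=r_k^4W$. Up to a constant, this ball contributes $r_k^{4+n}E_k(v)$ to $F$, where

$$E_k(v)=\tfrac12\|v\|^2-(d_k,W_k(v))+\tfrac12r_k^4\|W_k(v)\|^2.$$

Here $d_k$ is the rescaled function $\psi-y_d$, which converges uniformly to $d:=\psi(x_0)-y_d(x_0)>0$. The function $W_k(v)$ minimizes $\frac12\|\nabla W\|^2+(f_k+v,W)$ over $0\le W\in H_0^1(B(0,2))$, with $f_k=t_k$ on $B(0,1)$ and $f_k=f_0r_k^{-2}$ elsewhere.

*Limit problems.* Let $W^t(v)$ minimize $\frac12\|\nabla W\|^2+(t+v,W)$ over $0\le W\in H_0^1(B(0,1))$, and set

$$E^t(v)=\tfrac12\|v\|^2-d\int W^t(v).$$

The identity $\|\nabla W_k\|^2+(f_k,W_k)=-(v,W_k)$ gives $\|\nabla W_k(v)\|\le K\|v\|$ and $\int_{|x|>1}W_k(v)\le Kr_k^2\|v\|^2$. Suppose that $t_k\to t$ and $v_k\rightharpoonup v$ along a subsequence. Then every weak limit of $W_k(v_k)$ is supported in the closed unit ball, and by lower semicontinuity it equals $W^t(v)$. So $W_k(v_k)\to W^t(v)$ in $L^2$.

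Assume now that $u^*$ satisfies (1.3), and let $v_k$ be its rescaled restrictions. Admissible changes of $u^*$ on the $k$-th ball are small in $L^2(\Omega)$ for large $k$. For such $k$,

$$E_k(v)\ge E_k(v_k)+\kappa\|v-v_k\|^2\qquad\text{whenever }|v|\le r_k^{-2}.$$

Since $E_k(0)=0$, the $v_k$ are bounded. We pass to the limit along subsequences, first for bounded $v$ and then by density for all $v\in L^2$. For each $t>0$ we obtain $v^t$ with

$$\|v^t\|\le K,\qquad E^t(v)\ge E^t(v^t)+\kappa\|v-v^t\|^2\quad\forall v.$$

As $|E^t-E^s|\le K|t-s|$, the map $t\mapsto v^t$ is continuous.

*Contradiction.* The functional $E^0$ is negative at small negative constants. Hence $v^{t_0}\ne0$ for some $t_0>0$. For $W=W^t(v)$ and $\delta>0$, interpolation gives

$$\|\nabla W\|^2+t\int W=-(v,W)\le\|v\|\Big(\delta\|\nabla W\|+K_\delta\int W\Big).$$

Choose $\delta^2=t_0/(2d)$. If $t\ge t_0$ and $\|v\|<t/(2K_\delta)$, this yields $d\int W\le\frac14\|v\|^2$, and so $E^t(v)\ge\frac14\|v\|^2$. Since $E^t(v^t)\le0$, it follows that

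$$\{t\ge t_0:v^t=0\}=\{t\ge t_0:\|v^t\|<t/(2K_\delta)\}.$$

This set is both open and closed in $[t_0,\infty)$. It contains all large $t$ but not $t_0$, which is impossible. ∎

### 6.2. The rate $c^{-1/2}$ is attained

Let $\Omega=\{x\in\mathbb R^2:1<|x|<3\}$ and $\bar\lambda=0$. We regard radial functions as functions of $r=|x|$.

Let $q$ solve $-\Delta q=1$ for $r\ne2$, with $q(1)=q(2)=q(3)=0$. Put $u^*=q$, let $y^*\in H_0^1(\Omega)$ solve $-\Delta y^*=q$, and set $y_d=y^*+1$. Finally, let $\psi$ be a quadratic polynomial in $r$ such that $w^*=\psi-y^*$ satisfies

$$w^*(2)=(w^*)'(2)=0,\qquad(w^*)''\ge2.$$

The obstacle is analytic on $\bar\Omega$, and the contact set is the circle $r=2$.

**Proposition 6.2.** *For these data, $(y^*,u^*)$ is the global solution of (P), and it satisfies (1.3) and (4.5) on $U_{ad}$. Problem* (P$_c$) *has a unique solution. For large $c$, both $\|y_c-y^*\|$ and $\|u_c-u^*\|$ lie between two positive multiples of $c^{-1/2}$.*

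*Proof.* *Upper bounds.* The solution of $-\Delta e=1$ in $H_0^1(\Omega)$ is $e=(1-r^2)/4+2\log r/\log3$, and $0\le q\le e<0.6$. Thus $u^*\in U_{ad}$, and $Su^*=y^*$. The distribution $\mu=1+\Delta q$ is a positive measure on the contact circle. For $u\in U_{ad}$ with state $y$ and multiplier $\lambda$, integration by parts gives

$$F(u)-F(u^*)=\tfrac12\|y-y^*\|^2+\tfrac12\|u-u^*\|^2+(q,\lambda)+\langle\mu,\psi-y\rangle.$$

The last two terms are nonnegative, which proves the growth conditions.

The map $S_c$ is pointwise concave, by the convexity of $\max_c$ and comparison. Also $S_cu\le e\le y_d$ on $U_{ad}$. Hence $F_c$ is strongly convex, and its minimizer is unique and radial.

Put $\ell=c^{-1/2}$, $z=y_c-y^*$ and $v=u_c-u^*$. From (5.1) we obtain $\|v\|\le K\ell$. Radial $H^1$-functions on $\Omega$ are bounded, so (2.2) and the Lipschitz continuity of $S$ into $H_0^1(\Omega)$ give $\|z\|_{L^\infty}\le K\ell$.

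*Optimality system.* We have $u_c=\operatorname{proj}_{[-1,1]}q_c$, where $q_c\in H_0^1(\Omega)$ solves

$$-\Delta q_c+d_cq_c=1-z,\qquad d_c=c\max\nolimits_c'(-cw_c)\in[0,c],\qquad w_c=\psi-y_c. \tag{6.1}$$

For large $c$, comparison gives $0\le q_c<1$, so $u_c=q_c$. By (2.5) and radial symmetry, the $q_c$ are uniformly Lipschitz continuous.

Let $[a,b]$ be the smallest closed interval that contains $2$ and the set $\{w_c<1/(2c^2)\}$. Then $b-a\to0$, and both $d_c$ and $\lambda_c=\max_c(-cw_c)$ vanish outside $[a,b]$.

*Lower bounds.* Suppose that $\|z\|=o(\ell)$ along a sequence $c\to\infty$. On $(1,a)$ and on $(b,3)$ we have

$$-\Delta z=v,\qquad\Delta v=z.$$

The radial solutions of this system form a four-dimensional space, on which the $L^2$-norm of $z$ over any fixed subinterval is a norm. Hence $z$, $v$ and their first derivatives are uniformly $o(\ell)$ on both intervals.

Integrate $-(rz')'=r(v-\lambda_c)$ over $[a,b]$. Since $\int_a^b|v|\,dr\le K\ell\sqrt{b-a}$, we find

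$$\int_a^b\lambda_c\,dr=o(\ell),\qquad\text{and then}\qquad\|z'\|_{L^\infty}=o(\ell). \tag{6.2}$$

We claim that $b-a=o(\ell)$. Assume that $b-2\ge\theta\ell$ along a subsequence, with $\theta>0$. Then $w_c(b)\le1/(2c^2)$, and for large $c$

$$w_c'=(w^*)'-z'\ge\theta\ell/2\qquad\text{on }[2+\theta\ell/2,\,b].$$

On $[2+\theta\ell/2,\,2+3\theta\ell/4]$ it follows that $\lambda_c\ge-cw_c\ge\theta^2/8-1/(2c)$. This contradicts (6.2). The same argument applies to $a$, which proves the claim.

Now $q_c(a)=q(a)+v(a)=o(\ell)$, so $q_c=o(\ell)$ on $[a,b]$ by Lipschitz continuity. Integrating (6.1) gives

$$bq_c'(b)-aq_c'(a)=\int_a^br(d_cq_c-1+z)\,dr=c\cdot o(\ell^2)+o(1)=o(1).$$

But the left-hand side tends to $2\big(q'(2+)-q'(2-)\big)>0$. This contradiction shows that $\liminf_{c\to\infty}\|z\|/\ell>0$. The lower bound for the control follows from $\|z\|\le K\|v\|+K/c$. ∎

Proposition 6.2 confirms the sharpness of [19, Thm. 4.5] as a rate under quadratic growth, and it shows that (4.5) alone cannot give a better rate for the state. It concerns a single desired state. We do not know whether the exponent $1/2$ in Theorem 5.1 can be improved after removing a further null set of desired states.
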